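# Competitive Prices for Resource Pools

Claude

*Autonomous unpublished manuscript*

## Introduction

A fixed flow of a depletable resource is to be supplied from pools belonging to different owners. Each owner looks at the path of prices and decides when to extract. Is there a price path which leads them to supply the flow at least discounted cost?

With nondecreasing extraction costs the answer is yes [10]. Weitzman [16] found the least cost policy for arbitrary costs and computed its shadow price, but he cautioned that this price need not support the policy once costs decline. Later work made the prospects look worse. Set-up costs and economies of scale destroy competitive equilibrium in standard extraction models [5, 6, 9]. The closest positive result is that of Holland [11], who gave conditions under which capacity limits restore equilibrium in a model with set-up costs.

It is shown here that in Weitzman's model, where no owner can offer more than the whole of current demand, an equilibrium exists for *arbitrary* bounded costs. The supporting price is the shadow price plus interest on outlays not yet recovered.

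The limits of this result are then determined. Existence for all costs requires a constant interest rate. It also requires something very close to Weitzman's technology. Take any stationary technology with finite reserves and lower semicontinuous cost. Either it behaves like a pool, in a precise sense, or at most two rescaled copies of it destroy equilibrium in some market of ordinary pools.

## The Model

One unit is demanded at each date $t=0,1,\ldots$, and the discount factor is $\alpha\in(0,1)$. Pool $i$ holds $N_i\leqslant\infty$ units, to be removed in order. Unit $m$ costs $F_i(m)$, for $0\leqslant m<N_i$. Costs are uniformly bounded and otherwise unrestricted. (They may be negative, since adding a constant to all costs and prices changes nothing.) An inexhaustible pool with constant cost is called a *backstop*.

A *schedule* for pool $i$ is a list of at most $N_i$ dates $t_0<t_1<\cdots$, possibly empty. At prices $\{P_t\}$ it earns

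$$\sum_m \alpha^{t_m}\,[P_{t_m}-F_i(m)]. \tag{1}$$

The schedule is *interrupted at $n$* if unit $n-1$ is extracted but unit $n$ is not extracted on the next date. This covers both pausing and stopping.

A *policy* gives every pool a schedule, with each date used exactly once. An *equilibrium* is a policy and a price path, with $\sum\alpha^t|P_t|<\infty$, such that each pool's schedule maximizes (1). All policies bring in the same total revenue. Hence an equilibrium policy minimizes total cost, and equilibrium prices support every policy that does so.

The *implicit cost* of a pool from which $m$ units have been taken is

$$\Phi_i(m)=\inf_{n}\ \sum_{j=0}^{n-1}\alpha^jF_i(m+j)\Big/\sum_{j=0}^{n-1}\alpha^j, \tag{2}$$

where $n$ ranges over the positive integers not exceeding $N_i-m$. Weitzman's rule, the deterministic case of the index rule of Gittins and Jones [7], taps at each date a pool with least implicit cost. We suppose that the rule can always be followed. This is automatic when there are finitely many pools and one is inexhaustible.

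## Where the Shadow Price Fails

Let $F^*(s)$ be the cost incurred by the rule at date $s$. The shadow price found in [16] is

$$p_t=(1-\alpha)\sum_{s\geqslant t}\alpha^{s-t}F^*(s). \tag{3}$$

Take $\alpha=\tfrac12$, a two-unit pool with costs $48,0$, and a backstop costing $36$. The pool has implicit cost $32$ and is used first. The shadow prices are $33,18,36,36,\ldots$, at which its owner loses $6$ and would refuse to open. At the prices $33,34,36,36,\ldots$, however, the same schedule earns $2$ and no other earns more. The problem is to find such a correction in general.

(The limit of one unit per date is essential. Lower the backstop cost to $30$, so that the pool should stay closed, and let every owner offer two units per date. The backstop sells exactly one only if the price is $30$. The pool then profits by selling both units at once, so there is no equilibrium. This is the kind of failure found in [9].)

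## Pricing the General Case

Define the *levelized cost* of a unit as the highest implicit cost its pool has shown so far,

$$L_i(m)=\max_{j\leqslant m}\Phi_i(j). \tag{4}$$

Let $\lambda_s$ be the levelized cost of the unit which Weitzman's rule extracts at date $s$, and put

$$P_t=(1-\alpha)\sum_{s\geqslant t}\alpha^{s-t}\lambda_s. \tag{5}$$

**Theorem 1.** *If costs are bounded and Weitzman's rule can be followed at every date, the resulting policy and the prices (5) form an equilibrium.*

(For an owner with declining costs, delivery dates are complements, so existence theorems based on substitutes [8] do not apply. Markets for time slots can indeed lack an equilibrium [17]. A precedent in undiscounted scheduling is the exactness of time-indexed linear programs for weighted completion time when all jobs are available at the start; see [4]. Bergemann and Välimäki [2] obtain efficiency from strategic sellers, at prices which depend on the seller and the history. Here all owners take a single price path as given.)

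Can the interest rate be allowed to vary? Replace $\alpha^t$ throughout by positive weights $d_0>d_1>\cdots$ with a finite sum.

**Theorem 2.** *With such weights, every market consisting of finitely many finite pools and a backstop has an equilibrium if and only if $d_t=d_0\alpha^t$ for some $\alpha$.*

Now return to a constant interest rate and let the technology be general. A *stationary firm* is a function $c(S)$ giving the present cost, finite or $+\infty$, of delivering one unit on each date in the set $S$. Three conditions are imposed.

* Reserves are finite: $c(S)=\infty$ when $|S|$ exceeds some number, called the firm's reserves. Also $c(\varnothing)=0$.
* Postponing a whole schedule by one period multiplies its cost by $\alpha$.
* The cost is lower semicontinuous, where $S_k\to S$ means that $S_k$ agrees with $S$ on longer and longer initial intervals.

There is room here for restart costs, construction lags, recovery during idle periods, and a choice among development plans. A *rescaled copy* of the firm has cost $a\,c(S)+a'\sum_{t\in S}\alpha^t$, where $a>0$ and $a'$ is arbitrary.

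Let $f(0)\leqslant\cdots\leqslant f(N-1)$ be a finite, possibly empty, list of unit costs, with $f(N)=\infty$. Write $c_f(S)$ for the cost of $S$ to the ordinary pool having these costs. Call a firm *pool-like* if for some such $f$

$$c(S)\geqslant c_f(S)\quad\text{for every }S, \tag{6}$$

with equality whenever $S$ is interrupted only at points $n$ where $f(n)>f(n-1)$.

**Theorem 3.** *(a) Every market consisting of finitely many pool-like firms and a backstop has an equilibrium.*

*(b) If a stationary firm is not pool-like, there is a market without equilibrium which consists of at most two rescaled copies of that firm, finitely many finite pools, and a backstop.*

Every finite pool will turn out to be pool-like, and rescaling preserves the property. So among classes of stationary firms which contain the finite pools and are closed under rescaling, there is a largest one that guarantees equilibrium, namely the pool-like firms.

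The condition is easy to test in small cases. A pool with costs $1,0$ remains pool-like when a restart cost is added. A pool with costs $0,1$ does not, however small the restart cost. Neither does a two-unit well which must rest between deliveries, nor a firm which must choose between the one-unit plan $0$ and the two-unit plan $1,1$.

(Theorem 3(b) is a maximal domain theorem in the style of Gul and Stacchetti [8]. Index rules are known to be upset by nonexponential discounting, switching costs, and internal choices [14, 1, 18]. Theorems 2 and 3 concern the failure of every price path.)

## The Basic Amortization Property

*The cost of a schedule is never less than its levelized cost, and the two are equal for the schedules produced by Weitzman's rule.* (This is the deterministic form of the envelope or "prevailing charge" argument of Mandelbaum [12] and Weber [15]. A proof is included because the quantity $A(n)$ is needed later.)

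Fix a pool and drop its subscript. Call $n$ a *break* if $\Phi(n)=L(n)$ or if $n=N<\infty$. In particular $0$ is a break. The units from one break up to the next form a *stage*, and $L$ is constant on each stage. Put

$$A(n)=\sum_{m<n}\alpha^m[F(m)-L(m)].$$

We claim that

$$A(n)\geqslant0,\qquad A(n)=0\text{ at breaks},\qquad A(n)\to0\text{ if }N=\infty. \tag{7}$$

Let $a<N$ be a break, let $x=\Phi(a)$, and let $e$ be the next break, or $\infty$ if there is none. For $a<n\leqslant N$, including $n=\infty$ when $N=\infty$, write

$$R(n)=\sum_{a\leqslant m<n}\alpha^m[F(m)-x].$$

By (2), $R\geqslant0$, and $R(n^*)=0$ for some such $n^*$. If $n^*<e$, then $\Phi(n^*)<x$ and $R$ would later turn negative. Hence $n^*\geqslant e$. If $e=N$, this gives $R(e)=0$. If $e<N$, then $\Phi(e)\geqslant x$, so $R(e)\leqslant R(n^*)$ and again $R(e)=0$. Since $A(n)-A(a)=R(n)$ for $a<n\leqslant e$, claim (7) follows by induction on the stages.

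Given a schedule, let $v_m=\alpha^{t_m-m}$, with $v_m=0$ when unit $m$ is never extracted. At most one unit is sold per date, so $v_m$ is nonincreasing. Summing by parts,

$$\sum_m\alpha^{t_m}[F(m)-L(m)]=\sum_{n\geqslant1}(v_{n-1}-v_n)A(n)\geqslant0. \tag{8}$$

The factor $v_{n-1}-v_n$ is positive only where the schedule is interrupted. So equality holds in (8) if all interruptions fall at breaks. As $L$ rises only at breaks, a finite pool is pool-like with $f=L$.

Now follow Weitzman's rule. Suppose that all pools stand at breaks and one with implicit cost $x$ is chosen. Until its next break its implicit cost is below $x$, so it continues to be chosen. Thus all interruptions fall at breaks. Moreover, the unit extracted always has the least levelized cost of those currently accessible. Each $L_i$ is nondecreasing, and therefore

$$\lambda_0\leqslant\lambda_1\leqslant\cdots,\qquad L_i(m)\geqslant\sup_t\lambda_t\ \text{ for every unit never extracted}. \tag{9}$$

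## Proof of Existence

Consider a single unit which costs $x$ and may be sold at any date. Its discounted profit at date $t$ is $\pi_t(x)=\alpha^t(P_t-x)$. From (5),

$$\pi_{t+1}(x)-\pi_t(x)=(1-\alpha)\alpha^t(x-\lambda_t), \tag{10}$$

and $\pi_t(x)\to0$. If $x=\lambda_s$, then by (9) this profit is nondecreasing up to date $s$ and nonincreasing afterward. It is greatest at $s$, and is nonnegative there. If $x\geqslant\sup\lambda_t$, it is never positive.

So a unit charged its levelized cost earns the most when treated exactly as Weitzman's rule treats it. Let $\{t_m^*\}$ be the schedule which the rule assigns to pool $i$, and let $\{t_m\}$ be any other. Then

$$\sum_m\alpha^{t_m}[P_{t_m}-F_i(m)]\leqslant\sum_m\pi_{t_m}(L_i(m))\leqslant\sum_m\pi_{t_m^*}(L_i(m))=\sum_m\alpha^{t^*_m}[P_{t^*_m}-F_i(m)]. \tag{11}$$

The outer steps are (8) and its case of equality. This proves Theorem 1.

For Theorem 3(a), use each firm's list $f$ in place of $L$. Extract the units whose $f$ is below the backstop cost in increasing order, keeping together units of one firm with equal $f$. Then use the backstop. Property (9) holds, and (6) replaces (8) in (11).

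The argument extends to uncertain costs when contingent contracts are available. Let there be finitely many inexhaustible pools whose costs are functions of independent finite Markov chains. The chain $X_i$ advances when pool $i$ is tapped. Replace (2) by the Gittins index, the infimum over positive stopping times of expected discounted cost divided by expected discounted time. Compute (4) and (5) along the index rule, separately for each realization of the chains. Allow owner $i$ any schedule in which the date of unit $m$ depends only on $X_i(0),\ldots,X_i(m)$ and on the other chains.

Weber [15] shows that, however the working of a chain is interrupted without foresight, its expected discounted cost is at least its expected discounted levelized cost, with equality under the index rule. Conditioning on the other chains, the outer steps of (11) therefore hold in expectation. Property (9), and with it the middle step, holds in each realization. Hence *the index rule maximizes every owner's expected profit at the contingent prices (5).* (These prices depend on later events. They are terms of contracts made at the outset, as in Radner [13], and owners draw no information from them.)

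## Changing Interest Rates

A *double cover* gives every supplier two schedules, with each date used exactly twice. Its *average cost* is half its total cost. Call it *cheap* if this is below the cost of an optimal policy.

A market with a cheap double cover has no equilibrium. For at any prices the cover yields the same average revenue as a policy, and hence a greater average profit, so some supplier would deviate. (This is the easy half of the criterion of Bikhchandani and Mamer [3].)

The following *four-block construction* will be used twice. Take weights $d_t$ as in Theorem 2, an integer $\ell\geqslant1$, and a vector $\theta=(\theta_0,\ldots,\theta_{\ell-1})$. Put

$$D_k=\sum_{j<\ell}\theta_jd_{k\ell+j},\qquad \Delta_k=D_k-D_{k+1},$$

and suppose that

$$\Delta_0,\Delta_1,\Delta_2>0,\qquad \Delta_1^2>\Delta_0\Delta_2. \tag{12}$$

Let $\xi$ and $\zeta$ solve

$$\Delta_0\xi+\Delta_1\zeta=0,\qquad \Delta_1(\xi-1)+\Delta_2(\zeta-1)=0. \tag{13}$$

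Then $\xi=\Delta_1(\Delta_1+\Delta_2)/(\Delta_1^2-\Delta_0\Delta_2)>1$ and $\zeta<0$.

Let $w$ be any list of $\ell$ costs which sum to zero and whose first $\ell-1$ partial sums lie strictly between $1$ and $2$. Write $[z]$ for the block of costs $w+\eta z\theta$. Form a market from a backstop costing more than $2$ and the three pools

$$[0],\qquad [1],\qquad [\xi]\text{ followed by }[\zeta].$$

*For all small $\eta>0$ this market has a cheap double cover.*

The backstop is dearer than any of the $4\ell$ units, so an optimal policy extracts all of these first. Let $C_t$ be the undiscounted cost incurred through date $t$. When $\eta=0$, the discounted cost of the $4\ell$ units is $\sum_{t<4\ell}(d_t-d_{t+1})C_t$, and $C_t$ is the total of the partial sums of the unfinished blocks. One unfinished block contributes less than any two, and if there is only one, its contribution is determined by $t$. The optimal policies are therefore exactly those which take the blocks whole, one after another.

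For small $\eta>0$ the optimal policies are among these. Taking the blocks in the order $z_0,\ldots,z_3$ adds $\eta\sum_kD_kz_k$ to the cost. As $D_0>\cdots>D_3$, in an optimal order $\zeta$ comes immediately after $\xi$, and $0$ comes before $1$. That leaves

$$(\xi,\zeta,0,1),\qquad(0,\xi,\zeta,1),\qquad(0,1,\xi,\zeta).$$

By (13) these cost the same, so all are optimal. The first and last together form a double cover, in which $[0]$ once holds the third place and $[1]$ once holds the second. Exchanging those two assignments saves $\eta\Delta_1$, which makes the cover cheap.

We can now prove Theorem 2. Sufficiency is Theorem 1. For necessity, let $g_t=d_t-d_{t+1}$ and $\rho_t=g_{t+1}/g_t$. If $\rho_t$ is constant, then $d_t=\sum_{s\geqslant t}g_s$ is geometric. Suppose that it is not constant. Any date $t$ can be treated as date $0$, by adding $t$ one-unit pools cheaper than every other unit, which an optimal policy uses first.

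If $\rho$ ever decreases, we may thus assume that $\rho_0>\rho_1$. Then (12) holds with $\ell=1$ and $\theta_0=1$.

Otherwise we may assume that $\rho_0<\rho_1\leqslant\rho_2\leqslant\cdots$. Take $\ell=2$ and $\theta=(-\kappa,1)$. Then

$$\Delta_k=(g_{2k}+g_{2k+1})(r_k-\kappa),$$

where $r_k$ is the average of $\rho_{2k}$ and $\rho_{2k+1}$ with weights $g_{2k}$ and $g_{2k+1}$. Since $r_0<r_1\leqslant r_2$, condition (12) holds for $\kappa$ slightly below $r_0$. This proves Theorem 2.

## Other Technologies

To prove Theorem 3(b), fix a stationary firm $c$. Call a market *admissible* if it consists of at most two rescaled copies of $c$, finitely many finite pools, and a backstop. Assume that every admissible market has an equilibrium. We show in four steps that $c$ is pool-like.

For a policy $\sigma$, let $U(\sigma)$ be the set of dates not served by the backstop. Call the policy and the set *gapless*, of *length* $T$, if $U(\sigma)=\{0,\ldots,T-1\}$. A market has only finitely many gapless policies. The set of all its policies is compact and cost is lower semicontinuous, so an optimum exists. Write $W(M)$ for the optimal cost of market $M$, and $\mathcal U(M)$ for the family of sets $U(\sigma)$ with $\sigma$ optimal.

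We shall use the following finiteness remark. Given $n$ and $v$, only finitely many sets $U$ satisfy $|U|\leqslant n$ and $\sum_{t\in U}\alpha^t=v$. For the first date of a nonempty $U$ must satisfy $\alpha^t\geqslant v/n>0$, and induction on $n$ does the rest.

The main device is to replace a backstop by a miniature market. Let $M$ have backstop cost $b$, and let $G$ be another market. Form $M[\varepsilon G]$ by deleting the backstop of $M$ and adding all suppliers of $G$, including its backstop, with each cost function $\gamma(S)$ changed to $\varepsilon\gamma(S)+b\sum_{t\in S}\alpha^t$. Let $e_G(U)$ be the least cost at which $G$ can serve exactly the dates outside $U$. Then

$$W(M[\varepsilon G])=\min_\sigma\ \{\operatorname{cost}_M(\sigma)+\varepsilon\,e_G(U(\sigma))\}. \tag{14}$$

The function $e_G$ is bounded. By stationarity it equals $\alpha^TW(G)$ on the gapless set of length $T$. The dates outside $U$ will be written $u_0<u_1<\cdots$.

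**Step 1.** *Every admissible market has a gapless optimal policy.*

Regard $W(M)$ as a function of $b$. It is finite and concave, and the least cost of a gapless policy is continuous in $b$. So it suffices to treat values of $b$ at which $W$ is differentiable. There all optimal policies have the same slope $\sum_{t\notin U}\alpha^t$, and $\mathcal U(M)$ is finite by the finiteness remark.

Suppose that no member of $\mathcal U(M)$ is gapless. Choose $\ell$ so that all lie in $\{0,\ldots,\ell-2\}$. Then $u_j=j+|U|$ for $j\geqslant\ell-1$. Let $G$ be a four-block market with backstop cost $b'$. On the dates outside $U$ it faces the weights $d_j=\alpha^{u_j}$. When $\eta=0$, the vector $\theta$ plays no part and

$$e_G(U)=\sum_{k<4}\sum_{j<\ell}w_j\alpha^{u_{k\ell+j}}+b'\sum_{j\geqslant4\ell}\alpha^{u_j}.$$

Different members of $\mathcal U(M)$ give different linear functions of the free parameters $w_0,\ldots,w_{\ell-2},b'$. If their sizes differ, so do the coefficients of $b'$. If their sizes agree, the coefficients of some $w_j$ differ. Hence $w$ and $b'$ can be chosen so that $e_G$ has a unique minimizer $U^*$ in $\mathcal U(M)$.

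Since $U^*$ has a gap, its vector $(d_0,\ldots,d_{\ell-1})$ is not proportional to $(1,\alpha,\ldots,\alpha^{\ell-1})$. We can therefore choose $\theta$ so that $D_k=\alpha^{k\ell}$ for $k\geqslant1$ while $D_0$ is only slightly above $D_1$. Then (12) holds. Fix $\eta>0$ small enough that $U^*$ is still the minimizer and the four-block construction applies. The dates outside $U^*$ have a double cover from $G$ of average cost $e_G(U^*)-\beta$, with $\beta>0$. Using an optimal policy of $M$ twice on $U^*$, we obtain a double cover of $M[\varepsilon G]$ with average cost

$$W(M)+\varepsilon\,[e_G(U^*)-\beta]. \tag{15}$$

Let $\sigma_\varepsilon$ attain the minimum in (14). Its cost in $M$ tends to $W(M)$ as $\varepsilon\to0$, so along a subsequence it converges to an optimal policy of $M$. Because $G$ consists of pools with bounded costs, $e_G$ is continuous in $U$. Along the subsequence,

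$$W(M[\varepsilon G])\geqslant W(M)+\varepsilon\,[e_G(U^*)-o(1)].$$

So the cover (15) is eventually cheap. This is a contradiction, because $M[\varepsilon G]$ is admissible.

**Step 2.** *Let $M$ be admissible with one copy of $c$, and let $\mathcal U(M)$ be finite. Then all gapless optimal policies of $M$ have the same length.*

We first record an insertion property, for any markets $M'$ and $G$ with $M'[\varepsilon G]$ admissible. Suppose that $W(G)=0$ and that $e_G\geqslant0$ on $\mathcal U(M')$. Then for small $\varepsilon$, a gapless optimal policy of $M'$ followed by an optimal policy of $G$ is optimal in $M'[\varepsilon G]$, at cost $W(M')$.

Indeed, by Step 1 the minimum in (14) may be restricted to the finitely many $\sigma$ whose dates $U(\sigma)$ lie below the total reserves of the two markets. For those optimal in $M'$, the expression in braces is at least $W(M')$ by hypothesis. For the others it exceeds $W(M')$ when $\varepsilon$ is small.

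Now suppose that $M$ has gapless optimal policies of lengths $T<T'$. Choose $h$ so that every member of $\mathcal U(M)$ lies in $\{0,\ldots,h-1\}$. Let the market $B$ have a backstop costing $1$ and one pool of $h+1$ units. Each unit costs $1$, except that the last carries a rebate of $\alpha^{-h}/(1-\alpha)$. It is best to collect the rebate as early as possible, so

$$e_B(U)=\sum_{j\geqslant0}\alpha^{u_j}-\frac{\alpha^{u_h-h}}{1-\alpha}.$$

In particular $W(B)=0$, and the only optimal policy of $B$ is gapless of length $h+1$. For $U\in\mathcal U(M)$ we have $u_j\leqslant u_h-h+j$ for every $j$, with equality throughout only if $U$ is gapless. Thus $e_B$ is strictly positive on those members of $\mathcal U(M)$ which have a gap.

Take any admissible $G$ with at most one copy of $c$. Subtract a constant from all its unit costs so that $W(G)=0$. For small $\delta$ the insertion property applies to $G'=B[\delta G]$ and gives $W(G')=0$. Hence $e_{G'}$ vanishes on gapless sets. On the other members of $\mathcal U(M)$ it is at least $e_B+\delta\inf e_G$, which is positive for small $\delta$. The insertion property now applies to

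$$G^+=M[\varepsilon G'].$$

We conclude that every optimal policy of $G$ is the final part of two optimal policies of $G^+$. In one it begins at date $T+h+1$, and in the other at $T'+h+1$.

Start from the market $Z$ which has two one-unit pools costing $0$ and $1$ and a backstop costing $2$. Perform the operation twice. The resulting market $Z^{++}$ contains two copies of $c$ and is admissible. It has one optimal policy using the two units of $Z$ at dates $s,s+1$, and another using them at $s',s'+1$, where

$$s'-s=2(T'-T)\geqslant2.$$

These policies form a double cover in which the cheaper unit is once used at $s'$ and the dearer unit is once used at the earlier date $s+1$. Exchanging the two assignments makes the cover cheap, a contradiction.

**Step 3.** *There is a finite pool $f$ with nondecreasing costs which gives the same optimal cost as $c$ in every market whose other suppliers are finitely many one-unit pools and a backstop.*

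One-unit pools dearer than the backstop are never used. Let $W_k(x,b)$ be the optimal cost when $c$ is accompanied by $k$ one-unit pools and a backstop, with costs in the open region

$$x_0<\cdots<x_{k-1}<b. \tag{16}$$

In this region every optimal policy uses the $k$ units in order, on the first $k$ dates left free by the firm. The date of each therefore has only finitely many possible values.

By Step 1, $W_k$ is the minimum of finitely many affine functions, the costs of gapless policies. So (16) is divided into finitely many convex cells on which $W_k$ is affine. Take a point on a common facet of two cells which touches no other cell. The gradient of the cost of any policy optimal there lies on the segment joining the gradients of the two cells.

Suppose that these two gradients differ both in the $b$ component and in some $x_j$ component. Along the segment the $x_j$ component then determines the $b$ component. The former is the discount factor at the date of unit $j$, so it has finitely many values. The latter is $\sum_{t\notin U}\alpha^t$. By the finiteness remark, $\mathcal U$ is finite at this point. But the gapless policies of the two cells are both optimal there and have different lengths, contrary to Step 2.

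Thus $\partial W_k/\partial b$ jumps only across facets where the $x$ components agree. Such facets lie in hyperplanes $b=\text{constant}$. Between consecutive hyperplanes of this kind the region (16) is convex, so its cells are linked by common facets and the derivative is constant. Consequently, apart from finitely many values of $b$,

$$\frac{\partial W_k}{\partial b}=\frac{\alpha^{k+Q_k(b)}}{1-\alpha}, \tag{17}$$

where the firm's total output $Q_k(b)$ does not depend on $x$.

When $x_0$ is sufficiently negative and the other arguments stay bounded, that unit takes date $0$. Stationarity then gives $W_k=x_0+\alpha W_{k-1}(x_1,\ldots,x_{k-1},b)$. So all the $Q_k$ equal one step function $Q$. It is bounded, it is nondecreasing because $W_0$ is concave, and it is zero for very negative $b$. Let $f$ be the nondecreasing list having $Q(b)$ entries below $b$.

Write $W_k^f$ for the optimal cost when the pool $f$ replaces $c$. That optimum takes units in increasing order of cost, so $W_k^f$ also satisfies (17). For very negative $b$, both $W_0$ and $W_0^f$ equal $b/(1-\alpha)$, and hence they coincide. At $b=x_{k-1}$ the last one-unit pool is redundant, and $W_k,W_k^f$ reduce to $W_{k-1},W_{k-1}^f$. By induction and continuity, $W_k=W_k^f$ on the closure of (16).

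**Step 4.** *The firm is pool-like.*

Take a nonempty finite schedule $S$. Complete it to a gapless policy by assigning a one-unit pool to each unused date before its last date. Let $N$ be the length of $f$.

If $|S|>N$, give the one-unit pools cost $0$ and let $b\to\infty$. This policy reaches the backstop later than any policy using $f$. If $c(S)$ were finite, the policy would eventually cost less than $W_k^f$, contrary to Step 3. So $c(S)=\infty$.

If $|S|\leqslant N$, give the pools filling the gap before unit $m$ the cost $f(m)$, and put $b=f(|S|-1)$. With $f$ in place of the firm, the policy takes units in nondecreasing order of cost and leaves none cheaper than $b$, so it is optimal. Since $W_k=W_k^f$, it follows that $c(S)\geqslant c_f(S)$.

Finally, suppose that $S$ is interrupted only where $f$ rises. Give the pools filling the gap before unit $m$ increasing costs strictly between $f(m-1)$ and $f(m)$, with $f(-1)=-\infty$. Choose $b$ strictly between $f(|S|-1)$ and $f(|S|)$. The policy is now optimal for $f$ throughout a neighborhood of $(x,b)$, so $W_k=W_k^f$ is affine there. A gapless optimal policy for $c$ must have the same gradient. It therefore has the same length and uses the one-unit pools on the same dates, which leaves exactly $S$ to the firm. The total costs are equal, so $c(S)=c_f(S)$.

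This establishes (6) with its case of equality and completes the proof of Theorem 3.

## Market Price and Scarcity Price

We return to the setting of Theorem 1 and compare (5) with (3). Suppose that the rule extracts unit $m$ of pool $i$ at date $t$. Actual and levelized costs have the same present value over each completed stage, and also over the whole policy. It follows that

$$P_t-p_t=(1-\alpha)\sum_{s<t}\alpha^{s-t}[F^*(s)-\lambda_s]=(1-\alpha)\,\alpha^{-m}A_i(m)\geqslant0. \tag{18}$$

The quantity $\alpha^{-m}A_i(m)$ is what the owner has spent on the current stage beyond its levelized cost, compounded to date $t$. The market price exceeds the shadow price by the interest on this unrecovered outlay.

The two prices agree at the start of every stage. Within a stage the shadow price may fall, because it disregards what has been sunk. By (9) the price (5) never falls. With an unlimited number of identical pools it is constant, even when the shadow price moves in cycles.

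Equation (18) also answers a question suggested by [16]. A free unit arriving unexpectedly at date $t$ is worth $p_t$. Weitzman observed that it may be worth more if announced beforehand. How much more?

Consider any way of serving all dates other than $t$. At the prices (5) its revenue falls short of equilibrium revenue by $\alpha^tP_t$, and no owner earns more than in equilibrium. Its cost is therefore at least the optimal cost minus $\alpha^tP_t$. Hence, in money of date $t$,

$$p_t\ \leqslant\ \text{value of an announced free unit at }t\ \leqslant\ P_t.$$

Advance notice is worth at most one period's interest on the unrecovered outlay. At any date when the rule changes pools, it is worth nothing.
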